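\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{invariant}{Invariant}

\newcommand{\myparagraph}[1]{\smallskip\noindent{\bf #1.}}
\newcommand{\heap}[1]{\ensuremath{\mathsf{Heap}(#1)}}
\newcommand{\guest}[1]{\ensuremath{\mathsf{Guest}(#1)}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\abar}{\bar{\alpha}}

\title{Exact Average-Linkage Graph Clustering\\ Using Only Heaps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit average-linkage hierarchical agglomerative clustering (HAC) of a
weighted graph with $n$ vertices and $m$ edges. Dhulipala, Eisenstat,
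\L\k{a}cki, Mirrokni and Shi showed that it can be solved exactly in
$\tilde O(n\sqrt m)$ time, and more generally in $\tilde O(n\abar)$ time, where
$\abar$ is the largest arboricity of the contracted graphs. Their proof combines
the nearest-neighbor chain algorithm with a dynamic low-outdegree orientation.
We give a short, self-contained proof of both bounds that uses neither. Each
edge is stored once, in the heap of whichever endpoint merged most recently.
Every priority is then exact, and the running time follows from two elementary
counts.
\end{abstract}

\section{Introduction}

Average-linkage HAC starts from singleton clusters and repeatedly joins the two
clusters with the highest average similarity. On a sparse similarity graph one
would like to do this in subquadratic time. The obstacle is that a merge changes
the weight of every edge leaving the new cluster. Rewriting these weights takes
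$\Theta(n^2)$ time even on a star.

Dhulipala et al.~\cite{DELMS} overcame this obstacle with an exact
$\tilde O(n\sqrt m)$ time algorithm. It keeps a copy of each edge at both
endpoints and lets one of the copies become outdated. To limit the number of
outdated copies at a cluster, it runs the adaptive dynamic orientation structure
of Henzinger, Neumann and Wiese~\cite{HNW}. To limit the number of queries that
must repair such copies, it replaces the greedy order of merges by the
nearest-neighbor chain order. That replacement rests in turn on the correctness
theorem for the chain algorithm under reducible linkages.

This paper shows that none of this machinery is needed. The greedy process can
be run as it is defined, with ordinary heaps and without outdated copies.

\subsection{Our Contributions}

\myparagraph{Exact average-linkage}
We give a deterministic linear-space algorithm with running time
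\[
  O\bigl(m\log^2 n+n\log n\cdot\min\{\sqrt m,\ \abar\log n\}\bigr),
\]
where $\abar$ is the largest arboricity among the graphs produced by the greedy
contractions (Theorem~\ref{thm:main}). The algorithm does not need to know
$\abar$. This proves the main theorem of~\cite{DELMS} together with its general
form $\tilde O(n\abar)$ and its corollary for minor-closed families.

The proof consists of one invariant, the usual smaller-into-larger count, and a
one-paragraph count of the edges that change heaps (Lemma~\ref{lem:flips}). It
uses no outside results beyond binary heaps and balanced search trees. An
appendix, which the proof does not need, compares logarithmic factors
with~\cite{DELMS}.

\myparagraph{Approximate average-linkage}
Rounding the cluster sizes in the same algorithm recovers the $O(m\log^2 n)$
time $\epsilon$-close algorithm of~\cite{DELMS} (Theorem~\ref{thm:approx}).

\subsection{Related Work}

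The closest work is~\cite{DELMS}, and we know of no other proof of its bounds
for exact average-linkage. We retain three of its ingredients: a cluster's heap
omits the cluster's own size from its priorities, the smaller side of a merge is
the one relabeled, and, for the approximation, edges are refreshed only after
geometric growth. Bateni et al.~\cite{BDGHJL} later ruled out combinatorial
$O(n^{3/2-\epsilon})$ time algorithms for sparse graphs, assuming the
combinatorial Boolean matrix multiplication conjecture. They also gave an
$O(mh\log n)$ bound for dendrograms of height $h$.

Our rule for assigning edges to endpoints is an instance of the \emph{flipping
game} of Kaplan and Solomon~\cite{KS}, in which a vertex reverses all its
outgoing edges whenever it is accessed. They analyze the game through dynamic
low-outdegree orientations, following Brodal and Fagerberg~\cite{BF}. We count
the flips directly by halving the time axis, which is also a known device.
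Recursive decompositions of time are used to construct offline
orientations~\cite{Kow,HTZ,HW,Dhu}, and~\cite{Dhu} in particular applies the
arboricity bound to the edges alive at a midpoint. Charging a write and a later
read to the smallest dyadic interval containing both is familiar from
P\u{a}tra\c{s}cu and Demaine~\cite{PD}.

Klein~\cite{Kle} and Gabow and Pettie~\cite{GP} designed related structures for
tracking an extreme edge during Goemans--Williamson clustering. Klein's already
gives a bound of the form $O(n\sqrt m\log m)$ for that problem. Our contribution
is the observation that the flipping rule alone solves exact average-linkage,
together with the direct analysis.

\subsection{Preliminaries}

The input is a simple undirected graph $G=(V,E,w)$ with $n$ vertices, $m$ edges
and real edge weights. We discard isolated vertices, so $n\le 2m$. We write
$\deg(v)$ for the degree of $v$ in $G$. Arithmetic operations and comparisons
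take constant time, logarithms are base~2, and $\tilde O$ hides factors
polylogarithmic in $n$.

The \emph{arboricity} of a graph is the least number of forests that cover its
edges. In a graph of arboricity $\alpha$, any $k$ vertices therefore span at
most $\alpha k$ edges. A \emph{heap} is a binary max-heap with pointers to its
items, so that an insertion, a deletion or a change of priority takes
$O(\log n)$ time.

\section{Graph-Based HAC}

A \emph{cluster} is a set of vertices. For disjoint clusters $X$ and $Y$, let
$c(X,Y)$ be the total weight of the edges of $G$ between them. Their
\emph{average-linkage weight} is
\[
  \W(X,Y)=\frac{c(X,Y)}{|X|\,|Y|}.
\]
HAC starts from the singletons and proceeds in steps $t=1,2,\dots$. Let $G_t$ be
the simple graph on the clusters present at the start of step $t$, in which two
clusters are adjacent if an edge of $G$ joins them. Step $t$ merges the
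endpoints of an edge of $G_t$ that maximizes $\W$, with ties broken arbitrarily.
The process ends, after fewer than $n$ steps, when no edge remains. The output
is the list of merges and their weights, which encodes the dendrogram.

We call the two clusters merged in step $t$ $A_t$ and $B_t$, where
$|A_t|\le|B_t|$. The union keeps the name $B_t$, and the name $A_t$ is retired.
Let $\abar$ be the largest arboricity of any $G_t$. Contraction never increases
the number of edges, so for every $t$,
\begin{equation}\label{eq:sparse}
  \text{any $k$ vertices of $G_t$ span at most } \min\{\abar k,\ k^2,\ m\}
  \text{ edges.}
\end{equation}

\section{Algorithmic Framework}

In this section we describe a representation of $G_t$ and bound the cost of
maintaining it. Nothing here depends on how the contracted edges are chosen.

\myparagraph{Overview}
Suppose that the edge $\{X,Y\}$ is stored in a heap at $X$ with priority
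$c(X,Y)/|Y|$. A change in $|X|$ does not affect this priority, while a change in
$|Y|$ does. So whenever a cluster grows, we move all its edges that are stored
elsewhere into its own heap. A single merge may move many edges. However, an
edge moves back only when its \emph{other} endpoint grows. The edges that move
back and forth within $k$ steps therefore run among the at most $k$ clusters
that grow in those steps, and \eqref{eq:sparse} says that such edges are few.

\subsection{Algorithms}

\myparagraph{Data Structures}
Each edge of the current graph has one \emph{record}. One endpoint is the
\emph{owner} of the record and the other is its \emph{guest}. The record holds a
number called its \emph{total}. Whenever the total is written, the record's
\emph{priority} is set to the total divided by the size of the guest. Initially
each edge of $G$ has a record with an arbitrary owner and with its weight as
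total. We maintain:
\begin{itemize}
\item for each cluster $X$, its size, a heap \heap{X} of the records it owns,
  and a doubly linked list \guest{X} of the records in which it is the guest;
\item a balanced search tree that finds a record from its pair of endpoints;
\item a global heap $H$ of the clusters $X$ with \heap{X} nonempty, in which the
  priority of $X$ is the top priority of \heap{X} divided by $|X|$.
\end{itemize}
The entry of $X$ in $H$ is updated whenever \heap{X} or $|X|$ changes. Finding,
creating or deleting a record, or changing its total, thus takes $O(\log n)$
time.

\myparagraph{Merging}
Algorithm~\ref{alg:merge} performs a merge. We call each deletion from \guest{B}
in Line~\ref{line:delete} a \emph{flip}, since that edge is then given a new
record with the opposite owner. A single record keeps the same owner and guest
for as long as it exists.

\begin{algorithm}[ht]
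\caption{$\textsc{Merge}(A,B)$}\label{alg:merge}
\begin{algorithmic}[1]
\Require Adjacent clusters $A$ and $B$ with $|A|\le|B|$.
\State Delete the record of $\{A,B\}$, and let $R$ be an empty list.
\For{each record in \heap{A}, \guest{A} or \guest{B}}
  \State Append $(C,x)$ to $R$, where $C\notin\{A,B\}$ is its other endpoint
         and $x$ is its total.
  \State Delete the record.\label{line:delete}
\EndFor
\State Add $|A|$ to the size of $B$, and retire $A$.
\For{each $(C,x)$ in $R$}
  \If{$\{B,C\}$ has a record} add $x$ to its total.
  \Else{} create a record with owner $B$, guest $C$ and total $x$.
  \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{invariant}\label{inv}
At the start of step $t$, the records correspond one-to-one to the edges of
$G_t$. The record with owner $X$ and guest $Y$ has total $c(X,Y)$ and priority
$c(X,Y)/|Y|$.
\end{invariant}
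\begin{proof}
This holds initially. In $\textsc{Merge}(A,B)$, a record with no endpoint in
$\{A,B\}$ is untouched and stays correct. Now let $C$ be a third cluster
adjacent to $A$ or $B$. Each old record joining $C$ to $A$ or $B$ is either
copied to $R$ and deleted, or joins $C$ to $B$ and stays in place. The second
loop therefore leaves exactly one record for $\{B,C\}$, and its total is
$c(A,C)+c(B,C)=c(A\cup B,C)$. Its priority is correct because no record that
stays in place has a guest whose size changes.
\end{proof}

\textsc{Merge} takes $O(\log n)$ time per record that it deletes. Each record
deleted in step $t$ either has $A_t$ as an endpoint or is flipped. We count the
two kinds separately.

\begin{lemma}\label{lem:small}
The degrees of the clusters $A_t$ in the graphs $G_t$ sum to at most $2m\log n$.
\end{lemma}
\begin{proof}
The degree of $A_t$ is at most $\sum_{v\in A_t}\deg(v)$. Whenever $v\in A_t$,
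the cluster containing $v$ at least doubles in size, so this happens at most
$\log n$ times for each $v$.
\end{proof}

\begin{lemma}\label{lem:flips}
The number of flips is $O\bigl(m+n\cdot\min\{\sqrt m,\ \abar\log n\}\bigr)$.
\end{lemma}
\begin{proof}
At most $m$ flips delete an initial record. Any other flipped record is created
in some step $s$ and flipped in some step $t>s$. Its owner is then $B_s$ and its
guest is $B_t$.

Let $N$ be the power of two with $n\le N<2n$, and halve $\{1,\dots,N\}$
recursively into intervals. Charge the record to the smallest of these intervals
$I$ that contains both $s$ and $t$. If $r$ is the first step in the second half
of $I$, then $s<r\le t$. Thus all records charged to $I$ exist together at the
start of step $r$. By Invariant~\ref{inv} they are distinct edges of $G_r$, and
their endpoints are among the at most $|I|$ names $B_i$ with $i\in I$. There are
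$N/k$ intervals of length $k$, so by~\eqref{eq:sparse} the number of charged
records is at most
\[
  \sum_{k=2,4,\dots,N}\frac Nk\,\min\{\abar k,\ k^2,\ m\}
  \;=\;N\sum_{k=2,4,\dots,N}\min\Bigl\{\abar,\ k,\ \frac mk\Bigr\}.
\]
The last sum is at most $\abar\log N$. It is also at most $4\sqrt m$, since the
terms with $k\le\sqrt m$ and the terms with $k>\sqrt m$ are each bounded by a
geometric series with sum at most $2\sqrt m$.
\end{proof}

\section{Average Linkage}

Since all priorities are exact, we can follow the definition of HAC step by step
(Algorithm~\ref{alg:hac}).

\begin{algorithm}[ht]
\caption{$\textsc{AverageLinkage}(G)$}\label{alg:hac}
\begin{algorithmic}[1]
\State Create the singleton clusters and the initial records.
\While{$H$ is not empty}
  \State Let $X$ be the top cluster of $H$.
  \State Let $A,B$ be the endpoints of the top record of \heap{X}, with
         $|A|\le|B|$.
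  \State Output $(A,B,\W(A,B))$ and call $\textsc{Merge}(A,B)$.
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:hac} deterministically computes exact average-linkage HAC in
$O(m)$ space and
\[
  O\bigl(m\log^2 n+n\log n\cdot\min\{\sqrt m,\ \abar\log n\}\bigr)
\]
time. This time is both $\tilde O(n\sqrt m)$ and $\tilde O(n\abar)$.
\end{theorem}
\begin{proof}
By Invariant~\ref{inv}, the priority of each record in \heap{X} is $|X|$ times
the average-linkage weight of its edge. The top record of \heap{X} is therefore
a heaviest edge owned by $X$, and its weight is the priority of $X$ in $H$.
Every edge has an owner. Hence each iteration contracts a heaviest edge of the
current graph, and the loop ends exactly when no edge remains.

There are never more than $m$ records, which gives the space bound.
Initialization takes $O(m\log n)$ time. Each iteration deletes at least one
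record and takes $O(\log n)$ time per deleted record, so
Lemmas~\ref{lem:small} and~\ref{lem:flips} give the time bound. The last claim
follows from $m\le n\sqrt m$ and $m\le n\abar$.
\end{proof}

Every $G_t$ is a minor of $G$, which gives the following corollary.

\begin{corollary}
On a minor-closed family of graphs of arboricity at most $a$,
Algorithm~\ref{alg:hac} runs in $O(na\log^2 n)$ time. In particular, it runs in
$O(n\log^2 n)$ time on planar graphs.
\end{corollary}

\subsection{Approximation algorithm}

Assume now that the weights are nonnegative. An algorithm is
\emph{$\epsilon$-close} if each edge it contracts has weight at least
$1-\epsilon$ times the maximum weight in the current graph.

\begin{theorem}\label{thm:approx}
For $0<\epsilon<1$, an $\epsilon$-close average-linkage clustering can be
computed in $O(\epsilon^{-1}m\log^2 n)$ time.
\end{theorem}
\begin{proof}
Let $\delta=\epsilon/2$. In all priorities, round the cluster sizes down to
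powers of $1+\delta$, using a precomputed table. In \textsc{Merge}, skip the
list \guest{B} unless the merge changes the rounded size of $B$. No record that
stays in place has a guest whose rounded size changes, so Invariant~\ref{inv}
holds for rounded sizes by the same proof. Each step therefore maximizes a
rounded weight $\widehat\W$ with $\W\le\widehat\W\le(1+\delta)^2\W$. Since
$(1+\delta)^{-2}\ge1-\epsilon$, the algorithm is $\epsilon$-close.

Step $t$ makes at most $\sum_{v\in B_t}\deg(v)$ flips, and it makes none unless
the rounded size of $B_t$ increases. The rounded size of the cluster containing
a given vertex increases at most $\log_{1+\delta}n$ times. So there are
$O(\epsilon^{-1}m\log n)$ flips. Lemma~\ref{lem:small} bounds the other
deletions, and each deletion accounts for $O(\log n)$ time.
\end{proof}

\section{Conclusion}

The $\tilde O(n\sqrt m)$ and $\tilde O(n\abar)$ bounds for exact average-linkage
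follow from a single rule: a cluster that grows takes over all its edges. The
algorithm makes no attempt to keep an orientation balanced, and sparsity enters
only in the analysis, through~\eqref{eq:sparse}. We have not evaluated the
algorithm experimentally. It would be interesting to see whether it is
competitive with approximate algorithms in practice.

\appendix

\section{Logarithmic Factors}

Nothing above depends on this appendix. The results of~\cite{DELMS} on exact
average-linkage are stated in $\tilde O$ notation, but their proof gives the
explicit bound $O(m\log^4 n+n\abar\log n)$, with $\abar$ taken over the graphs
of their algorithm's run. For general graphs this is
$O(m\log^4 n+n\sqrt m\log n)$, which Theorem~\ref{thm:main} matches or improves.
In terms of $\abar$, Theorem~\ref{thm:main} has two fewer logarithms in the
first term and one more in the second.

The extra logarithm can be removed without changing the algorithm, by the
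comparison argument of~\cite{BF,KS}. We use the following result of Brodal and
Fagerberg~\cite{BF}. Suppose that an initially empty $n$-vertex graph undergoes
$U$ edge insertions and deletions and always has arboricity at most $\alpha$.
Then the successive graphs have orientations of outdegree $O(\alpha)$ with
$O(U\log n)$ edge reversals in total.

\begin{lemma}
Algorithm~\ref{alg:hac} runs in $O(m\log^3 n+n\abar\log n)$ time.
\end{lemma}
\begin{proof}
Regard each $G_t$ as a graph on the $n$ cluster names. Build $G_1$ by $m$
insertions. Pass from $G_t$ to $G_{t+1}$ by first deleting the edges at $A_t$
and then inserting the missing edges at $B_t$. Each intermediate graph is a
subgraph of $G_t$ or $G_{t+1}$, so its arboricity is at most $\abar$. By
Lemma~\ref{lem:small} there are $U=O(m\log n)$ updates. Fix orientations as
above, with $F=O(m\log^2 n)$ reversals.

Call a flip in step $t$ \emph{cheap} if the fixed orientation of $G_t$ directs
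the edge out of $B_t$. There are $O(n\abar)$ cheap flips. Between its insertion
and its deletion, an edge is flipped by its two endpoints alternately. So for
any two consecutive flips of an edge, either one of them is cheap or the edge is
reversed between them. Group the flips of each inserted edge into consecutive
pairs, leaving at most one unpaired. This shows that there are
$O(n\abar+F+U)=O(n\abar+m\log^2 n)$ flips. Using this count in place of
Lemma~\ref{lem:flips} in the proof of Theorem~\ref{thm:main} gives the claim.
\end{proof}

\end{document}
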